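\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\arc}[2]{\langle #1,#2\rangle}

\title{Exclusion Zones and the Majority Criterion\\ Force the No-Show Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instant runoff voting (IRV) has a moderating effect that plurality lacks: with voters uniform on $[0,1]$, the interval $[1/6,5/6]$ is an \emph{exclusion zone}, containing the winner whenever it contains a candidate. IRV also has a defect that plurality lacks, the \emph{no-show paradox}, in which voters get a worse winner by turning out. We prove that this tradeoff holds for all deterministic ranked voting systems that elect majority favorites. Fix any voter distribution with positive density on the unit interval and any closed interval inside $(0,1)$. With enough candidates, every such system that has this interval as an exclusion zone exhibits the no-show paradox on some (not necessarily one-dimensional) profile. Here candidates may share a position, in which case voters rank them in a common order. We also strengthen Moulin's no-show theorem using only four candidates at distinct positions: every such system that avoids the paradox must reject the median candidate in a particular election on the line. Weaker forms of moderation remain possible. Woodall's descending solid coalitions method elects majority favorites and avoids the paradox, and we show that with uniform voters and many uniform random candidates its winner converges to the median.
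\end{abstract}

\section{Introduction}

Under instant runoff voting (IRV), the candidate with the fewest first-place votes is removed from the ballots again and again until one candidate is left. A main argument for replacing plurality with IRV is that it protects moderates. Tomlinson, Ugander, and Kleinberg~\cite{tuk24} made this argument precise for voters on a left--right spectrum. They call an interval an \emph{exclusion zone} if the winner lies in it whenever some candidate does. For uniform voters on $[0,1]$, they proved that $[1/6,5/6]$ is an exclusion zone of IRV, while no closed interval inside $(0,1)$ is an exclusion zone of plurality. Later work has studied the zones of IRV in higher dimensions and on graphs~\cite{tuk25,birmpas}.

A main argument against IRV is the \emph{no-show paradox} of Fishburn and Brams~\cite{fb}: by casting sincere ballots, a group of voters can replace the winner with someone they like less. A system in which this never happens satisfies \emph{participation}, and plurality is one example. The other moderating systems named in~\cite{tuk24} share the defect of IRV. The Coombs rule is a scoring runoff, a family known to be vulnerable~\cite{lm}, and Moulin~\cite{moulin} proved that every Condorcet method is vulnerable with four or more candidates. Moulin's theorem has been refined by reducing the number of voters~\cite{bgp}, by introducing supermajority quotas~\cite{holzman}, and by describing the three-candidate exceptions~\cite{bdp}.

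These results leave room for a system that is better than both IRV and plurality. Condorcet consistency dictates the winner on a very large set of profiles. An exclusion zone constrains only the profiles generated by one distribution of voters on a line, and even there it only rules out extreme winners. Moreover, Condorcet methods have no no-show paradox as long as all ballots are single-peaked on a common axis (see~\cite{mohsin}). One could therefore hope to moderate in one-dimensional elections and use the remaining profiles to secure participation. Is there such a system?

\paragraph{Formalizing the cost of moderation.}
We consider deterministic systems that accept all rankings and satisfy the \emph{majority criterion}: a candidate ranked first by more than half of the voters wins. Plurality, IRV, and all Condorcet methods qualify. We do not assume neutrality, continuity, or any relation between elections with different sets of candidates.

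Our first result is that participation forces these systems to squeeze out a centrist. We give an election with four candidates and thirteen voters on a line in which every system satisfying participation and the majority criterion rejects the median voter's favorite (Theorem~\ref{thm:squeeze}). Moulin's theorem thus needs only two consequences of Condorcet consistency, the majority criterion and Black's median voter theorem~\cite{black}.

Our main result is that asking for less moderation does not help. For every voter distribution with positive density and every interval $[u,v]\subset(0,1)$, once there are enough candidates, no system satisfying participation and the majority criterion has $[u,v]$ as an exclusion zone (Theorem~\ref{thm:main}). In this theorem, candidates may share a position, and all voters then rank them in the same order. The zone may be as wide as we like: even $[0.001,0.999]$ is out of reach. So the no-show paradox of IRV cannot be repaired by a better method of tabulation without giving up its exclusion zones or the majority criterion.

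Like the proofs of Moulin and of Brandt, Geist, and Peters~\cite{bgp}, ours follows the possible winners as voters are added and removed. The new difficulty is that a wide zone departs only slightly from plurality, so the conflict has to be amplified. We show that a zone makes certain ballots act as a small bonus for a whole set of candidates. Participation prevents the bonus from fading as the rest of the electorate grows. Many bonuses can then be stacked until they overturn a majority.

We should also say what the theorem does not cover. It establishes that paradoxes exist and says nothing about their frequency. It concerns exclusion zones, which Tomlinson et al.\ call \emph{combinatorial} moderation, and it does not extend to their \emph{probabilistic} moderation, under which random candidates rarely produce an extreme winner. Indeed, for uniform voters and candidates, we show that a method of Woodall~\cite{woodall} combines participation and the majority criterion with probabilistic moderation (Proposition~\ref{prop:dsc}).

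\section{Narrow exclusion zones}

We first fix notation. There are $k$ candidates, and a \emph{ballot} is a strict ranking of them. A \emph{profile} $P$ assigns a nonnegative mass to each ballot, with total mass $|P|$. A \emph{bloc} $s\alpha$ consists of mass $s>0$ of a single ballot $\alpha$. A \emph{voting system} $w$ selects one winner $w(P)$ for every nonzero profile, so any tie-breaking is part of $w$. It satisfies participation if $\alpha$ always ranks $w(P+s\alpha)$ at least as high as $w(P)$. We work with real masses and return to finite electorates in Corollary~\ref{cor:finite}.

Let $F$ be the cdf of a voter distribution with positive density on $(0,1)$. Place the candidates in $[0,1]$, and let voters of total mass $\lambda>0$, distributed according to $F$, rank them by distance. Ties in distance are broken by an order common to all voters. An interval is an \emph{exclusion zone} of $w$ if it contains the winner whenever it contains a candidate, for every $\lambda$, placement, and tie-breaking order.\footnote{Shared positions are excluded in~\cite{tuk25}, which notes that this makes no difference for IRV. In particular, the argument of~\cite{tuk24} for $[1/6,5/6]$ applies unchanged: the last candidate remaining in that interval has more than a third of the vote and beats any outsider in the final round.}

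A \emph{head} of a ballot is a set of candidates occupying its top positions. Participation has two immediate consequences. If the winner lies in a head of $\alpha$, it stays in that head when a bloc of $\alpha$ is added. If a bloc of $\alpha$ is removed, the winner stays the same or moves down $\alpha$.

\paragraph{A forced center squeeze.}
These two facts already decide some one-dimensional elections. In the next proof, we bring in a temporary bloc that ranks the centrist below a candidate from the far side. We show that this bloc gets its way, and then trade it for a slightly larger sincere bloc.

\begin{theorem}\label{thm:squeeze}
(Participation forces a center squeeze.) Place candidates $a,b,c,d$ at $0$, $0.1$, $0.3$, $0.7$, and place six voters at $0.1$, three at $0.3$, and four at $0.7$. Every voting system satisfying participation and the majority criterion elects $b$, although $c$ is the Condorcet winner.
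\end{theorem}

\begin{proof}
The profile is $Q+6\,bacd$, where $Q=3\,cbad+4\,dcba$. The median voter is located at $c$.

Since $d$ has a majority in $Q$, the winner of $Q+5\,adcb$ lies in $\{a,d\}$. Since $a$ has a majority in $4\,dcba+5\,adcb$, adding $3\,cbad$ shows that this winner also lies in $\{c,b,a\}$. It is therefore $a$.

It follows that the winner of $Q+5\,adcb+6\,bacd$ lies in $\{b,a\}$. But $b$ has a majority in $5\,adcb+6\,bacd$. Adding $3\,cbad$ keeps the winner in $\{c,b\}$, and then adding $4\,dcba$ keeps it in $\{d,c,b\}$. So $b$ wins $Q+5\,adcb+6\,bacd$. The bloc $5\,adcb$ ranks $b$ last, so $b$ still wins when it is removed.
\end{proof}

The same proof works for $k>4$ if the extra candidates stand far to the right (after rescaling) and come last on every ballot. They never win, since a single bloc elects its first choice and $\{a,b,c,d\}$ is a head of every ballot.

We will trade one winning bloc for another many times, so we isolate this step. Say that a profile $K$ \emph{carries} a candidate $y$ into a set $U$ if $w(P)=y$ implies $w(P+K)\in U$ for every $P$. Under participation, this holds whenever the ballots of $K$ have nested heads that contain $y$ and lie in $U$, because we can add them from the smallest head to the largest.

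\begin{lemma}\label{lem:relay}
(Relay.) Let $w$ satisfy participation, let $H$ and $K$ be profiles, and let $A$ and $A'$ be blocs with first choices $x\ne y$. Let $Z$ consist of the candidates that $A'$ ranks at or above $x$ and those that $A$ ranks below $y$. Suppose $K$ carries $y$ into a set $U$ with $U\cap Z=\{y\}$. If
\[
w(H+K+A)=x\qquad\text{and}\qquad w(H+A+A')=w(H+A')=y,
\]
then $w(H+K+A+A')=w(H+K+A')=y$.
\end{lemma}

\begin{proof}
Adding $A'$ to $H+K+A$ gives a winner in $Z$, and adding $K$ to $H+A+A'$ gives a winner in $U$. Hence $w(H+K+A+A')=y$. Removing $A$ from this profile gives a winner in $Z$, and adding $K$ to $H+A'$ gives a winner in $U$. Hence $w(H+K+A')=y$.
\end{proof}

We call this a \emph{relay from $A$ to $A'$ over $H$, with $K$ added}. The profile $H$ may be $0$.

Most of our ballots will be rotations of one ranking. Number the candidates $1,\dots,k$ in any way, and read the numbers modulo $k$. Write
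\[
\tau_x=(x,x+1,\dots,x-1),\qquad \arc{x}{y}=\{x,x+1,\dots,y\}.
\]
In a relay from a bloc of $\tau_x$ to a bloc of $\tau_y$, we have $Z=\arc{y}{x}$. Given $i<j$, split the candidates into the list $R=(i,\dots,j-1)$, the candidate $j$, and the list $B=(j+1,\dots,i-1)$, which we require to be nonempty. If $B$ stands at one point to the left of $j$ and $R$ at one point to the right, the voters cast the following four ballots, from left to right:
\[
\beta=BjR,\qquad \tau_j=jBR,\qquad \pi=jRB,\qquad \tau_i=RjB.
\]
For an interval $[u,v]\subset(0,1)$ and a point $r\in(v,1]$, define
\begin{equation}\label{eq:shares}
g_0=F\Big(\frac{u+r}{2}\Big)-F\Big(\frac{u+v}{2}\Big),\qquad
p_0=F\Big(\frac{v+r}{2}\Big)-F\Big(\frac{u+r}{2}\Big),\qquad
d_0=1-F\Big(\frac{v+r}{2}\Big).
\end{equation}
Then $g_0,d_0>0$ and $p_0\ge0$. The next lemma is the only place where our impossibility proofs use the exclusion zone.

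\begin{lemma}\label{lem:zone}
Suppose $w$ satisfies participation and the majority criterion and has the exclusion zone $[u,v]$. Then $g_0+p_0+d_0=1/2$. Moreover, let $Q=g\tau_j+p\pi+d\tau_i$, and suppose that for some $\lambda>0$,
\[
g>\lambda g_0,\qquad p>\lambda p_0,\qquad d>\lambda d_0,\qquad 0<t<\lambda/2.
\]
Then \textup{(a)} $w(Q+t\beta)\notin B$, and \textup{(b)} $w(Q+t\tau_a)\ne a$ for every $a\in B$ other than $j+1$.
\end{lemma}

\begin{proof}
If $F((u+v)/2)>1/2$, place one candidate at $v$ and all others at a point just left of $u$. One of the others then has a majority, contradicting the zone. The case $F((u+v)/2)<1/2$ is symmetric. So $F((u+v)/2)=1/2$, which is the first claim.

For (a), place $B$ at $b<u$, candidate $j$ at $v$, and $R$ at $r$. Take voters of mass $\lambda$, breaking ties by $\beta$. As $b\to u$, the masses of $\beta,\tau_j,\pi,\tau_i$ tend to $\lambda/2,\lambda g_0,\lambda p_0,\lambda d_0$. Fix $b$ so that the first exceeds $t$ and the others are below $g,p,d$. Candidate $j$ is alone in the zone and wins. Raising the masses of $\tau_j$ and $\pi$ to $g$ and $p$ keeps $j$ the winner. Raising the mass of $\tau_i$ to $d$ and lowering the mass of $\beta$ to $t$ keep the winner outside $B$.

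For (b), suppose $a$ wins, and pick $t'\in(t,\lambda/2)$. Relay from $t\tau_a$ to $t'\beta$ over $0$, with $Q$ added. This is valid because $j+1$ has a majority in $t\tau_a+t'\beta$ and in $t'\beta$, while $Z=\arc{j+1}{a}$ and $U=\arc{i}{j+1}$. We obtain $w(Q+t'\beta)=j+1$, contradicting (a).
\end{proof}

When many voters lie beyond the zone, this is enough for a contradiction.

\begin{theorem}\label{thm:narrow}
(No narrow exclusion zones.) Let $k\ge4$, with shared positions allowed. If $d_0>p_0$ in \eqref{eq:shares} for some $r\in(v,1]$, then no voting system satisfying participation and the majority criterion has the exclusion zone $[u,v]$. For uniform voters, this applies to $[u,1-u]$ whenever $1/4<u\le1/2$.
\end{theorem}

\begin{proof}
Suppose $w$ is such a system, and take $i=1$, $j=2$, and $\lambda=1$ in Lemma~\ref{lem:zone}. Since $p_0+\max\{d_0,p_0+g_0\}<1/2$, we can choose its masses so that $d>p+g$ and $t>p+d$. Candidate $1$ has a majority in $Q$, so $w(Q+t\tau_4)\in\arc{4}{1}$. Candidate $4$ has a majority in $p\pi+d\tau_1+t\tau_4$, so adding $g\tau_2$ gives $w(Q+t\tau_4)\in\{2,3,4\}$. Thus $4$ wins, contradicting Lemma~\ref{lem:zone}(b). In the uniform case, $p_0=1/2-u$, and $d_0\to u$ as $r\to v$.
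\end{proof}

\section{Arbitrary exclusion zones}

Theorem~\ref{thm:narrow} does not reach the zone $[1/6,5/6]$ of IRV. We now show that with more candidates, the impossibility extends to every zone that excludes both ends of the spectrum.

\begin{theorem}\label{thm:main}
(No combinatorial moderation with participation.) Let the voter distribution have positive density on $(0,1)$, let $0<u\le v<1$, and allow shared positions. There is a $k_0$ such that for every $k\ge k_0$, no voting system on $k$ candidates satisfies participation and the majority criterion and has the exclusion zone $[u,v]$. For uniform voters and $v=1-u$, we can take $k_0=O(u^{-2}\log(1/u))$.
\end{theorem}

Until the end of the proof, suppose $w$ is such a system, and set $r=1$ in \eqref{eq:shares}. By Theorem~\ref{thm:narrow}, we may assume $d_0\le p_0$.

A \emph{wing} on $\arc{i}{j}$ is a profile $G=p\pi+d\tau_i$ with $p>d>0$. Its voters agree that $\arc{i}{j}$ contains the best candidates, but they disagree about their first choice. We say that a bloc $A$ \emph{wins alone} over a profile $H$ if its first choice wins $H+A$, and that $A$ \emph{beats} a bloc $A'$ over $H$ if the first choice of $A$ wins $H+A+A'$. We will use three facts repeatedly.
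\begin{itemize}
\item[(F1)] A wing on $\arc{i}{j}$ carries each $y\ne j$ into $\arc{i}{y}\cup\{j\}$. (Add $\tau_i$ first and then $\pi$.)
\item[(F2)] The bloc $s\tau_x$ wins alone over a wing $G$ if $s>|G|$, if $x=j$, or if $x\in R$ and $s>p$. The first two cases are majorities. In the third, $w(G)=j$ puts the winner in $\arc{x}{j}$, while $w(p\pi+s\tau_x)=x$ puts it in $\arc{i}{x}$.
\item[(F3)] If $x\ne y$ and both $s\tau_x$ and $t\tau_y$ win alone over $H$, then one of them beats the other over $H$. (The winner lies in $\arc{x}{y}\cap\arc{y}{x}=\{x,y\}$.)
\end{itemize}

The exclusion zone makes a wing act as a bonus for every candidate in $R$. When $p$ and $d$ are close to $\lambda p_0$ and $\lambda d_0$, the next lemma lets a bloc overcome a deficit of almost $d$, though only at one particular size.

\begin{lemma}\label{lem:lower}
(A wing gives a bonus.) Let $G$ be a wing with $p>\lambda p_0$ and $d>\lambda d_0$, where $\lambda>0$. Let $y\in R$, and let $a\in B$ with $a\ne j+1$. If $s>p+\lambda g_0$ and $|G|<t<\lambda/2$, then $s\tau_y$ beats $t\tau_a$ over $G$.
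\end{lemma}

\begin{proof}
Pick $g\in(\lambda g_0,s-p)$. By (F2), the blocs $g\tau_j$, $s\tau_y$, and $t\tau_a$ all win alone over $G$. By (F3) and Lemma~\ref{lem:zone}(b), $g\tau_j$ beats $t\tau_a$. Next, $y$ has a majority in $p\pi+g\tau_j+s\tau_y$, and adding $d\tau_i$ keeps the winner in $R$. By (F3), $s\tau_y$ beats $g\tau_j$. Now relay from $g\tau_j$ to $s\tau_y$ over $G$, with $t\tau_a$ added. Here $Z=\arc{y}{j}$ and $U=\arc{a}{y}$.
\end{proof}

Participation and the majority criterion give a matching upper bound, which holds at all larger sizes as well. Its proof is a sequence of three relays and appears in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:upper}
(The bonus is at most $d$.) Let $G$ be a wing on $\arc{i}{j}$ with $|R|,|B|\ge2$. If $s>p$ and $t>s+d$, then $t\tau_{i-2}$ beats $s\tau_{i+1}$ over $G$.
\end{lemma}

A voting system might try to contain the damage by letting the bonus vanish when the competing blocs are much larger than the wing. The key step is to rule this out. We introduce a second, temporary wing whose set of candidates overlaps that of the first. Moving the winner into the temporary wing's set shrinks the winning bloc to a size at which the first bonus is known to apply. We collect that bonus and then move the winner back out. Because Lemmas~\ref{lem:lower} and~\ref{lem:upper} match, the round trip costs arbitrarily little.

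To state the result, fix $p_1>p_0$ and $d_1>d_0$ with $p_1>d_1$ and $p_1+\max\{g_0,d_1\}<1/2$. Define $\epsilon>0$, $\theta>0$, and open intervals $T_n$ by
\begin{equation}\label{eq:constants}
p_1+\max\{g_0,d_1\}=\frac12-2\epsilon,\qquad
\theta=\frac{d_0}{p_0+g_0},\qquad
T_n=\Big((1+\theta)^n\big(\tfrac12-\epsilon\big),\ \tfrac12(1+\theta)^n\Big).
\end{equation}

\begin{lemma}\label{lem:scale}
(The bonus persists.) Let $G=p_1\pi+d_1\tau_1$ be a wing on $\arc{1}{j}$, and let $n\ge0$ satisfy $y:=j-1-3n\ge1$ and $x:=j+2+3n\le k$. If $t\in T_n$ and $t-\epsilon<s<t$, then $s\tau_y$ beats $t\tau_x$ over $G$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. To finish, we stack $m$ wings that share their larger faction and whose smaller factions have the same first choice. The smaller factions then count once through their first-place votes and again through their bonuses, and the bonuses add up to more than the shared faction.

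\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lfloor p_1/\epsilon\rfloor+1$, let $n\ge0$ be the least integer with $(1+\theta)^n\ge m$, and let $k\ge k_0=m(6n+3)+2$. Pick $h\in(p_1/m,\epsilon)$. The interval $T_n$ has length at least $m\epsilon$, so it contains a progression $t_\ell=t_0+\ell h$, $0\le\ell\le m$. For $1\le\ell\le m$, pick $s_\ell\in(t_\ell-\epsilon,t_{\ell-1})$. All the $s_\ell$ and $t_\ell$ exceed $m(1/2-2\epsilon)\ge m(p_1+d_1)$.

Call the candidates $c,1,\dots,k-1$. For $1\le\ell\le m$, set
\[
y_\ell=2+(\ell-1)(6n+3),\qquad x_\ell=y_\ell+6n+2,
\]
so that $x_{\ell-1}=y_\ell-1$ for $\ell\ge2$ and $x_m\le k-1$. Let $\pi=(c,1,\dots,k-1)$, and let $\sigma_\ell$ be the list $1,\dots,k-1$ with $c$ inserted directly after $y_\ell+3n$. Let $X_\ell$ and $Y_\ell$ be blocs of masses $t_\ell$ and $s_\ell$ whose ballots are the rotations of $\sigma_\ell$ starting at $x_\ell$ and $y_\ell$. Finally, set
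\[
H=p_1\pi+d_1(\sigma_1+\dots+\sigma_m),\qquad K=(t_0-md_1)\,(1,\dots,k-1,c).
\]
For a numbered candidate $y$, every ballot in $H+K$ has either $\{1,\dots,y\}$ or $\{c,1,\dots,y\}$ as a head. So any part of $H+K$ carries $y$ into $\{c,1,\dots,y\}$, and $K$ carries $y$ into $\{1,\dots,y\}$.

If we renumber the candidates in the order of $\sigma_\ell$, Lemma~\ref{lem:scale} shows that $Y_\ell$ beats $X_\ell$ over the wing $p_1\pi+d_1\sigma_\ell$. Adding the rest of $H$ cannot make $x_\ell$ the winner. Both blocs are larger than $H$ and so win alone over it. By (F3), $Y_\ell$ beats $X_\ell$ over $H$.

Since $|H+K|=p_1+t_0<t_m$, the bloc $X_m$ wins alone over $H+K$. We pass this property along the sequence $X_m,Y_m,X_{m-1},\dots,X_1,Y_1$ with two kinds of relay.
\begin{itemize}
\item From $X_\ell$ to $Y_\ell$, relay over $H$ with $K$ added. Here $Z=\{c,y_\ell,\dots,x_\ell\}$ and $U=\{1,\dots,y_\ell\}$.
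\item From $Y_\ell$ to $X_{\ell-1}$, relay over $0$ with $H+K$ added. The bloc $X_{\ell-1}$ beats $Y_\ell$ over $0$ because $t_{\ell-1}>s_\ell$. Its ballot begins with $y_\ell-1,y_\ell$, and the ballot of $Y_\ell$ ends with $y_\ell-1$. So $Z=\{y_\ell-1,y_\ell\}$ and $U=\{c,1,\dots,y_\ell-1\}$.
\end{itemize}
We conclude that $w(H+K+Y_1)=y_1=2$. But if we remove $p_1\pi$ from this profile, candidate $1$ is ranked first by mass $t_0$, and the remaining mass is $s_1<t_0$. So $1$ wins there, and putting $p_1\pi$ back gives a winner in $\{c,1\}$. This is a contradiction.

For uniform voters and $v=1-u$, Theorem~\ref{thm:narrow} gives $k_0=4$ if $u>1/4$. Otherwise $g_0=d_0=u/2$ and $p_0=1/2-u$, so $\theta\ge u$, and we can choose $p_1,d_1$ with $\epsilon\ge u/8$. Then $m=O(1/u)$ and $n=O(u^{-1}\log(1/u))$.
\end{proof}

The continuum of voters is only a convenience. The paradox can be made to involve a single voter, as we show in Appendix~\ref{app:proofs}.

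\begin{corollary}\label{cor:finite}
(Finite electorates.) In the setting of Theorem~\ref{thm:main}, let $k\ge k_0$. Let $w$ be defined on integer profiles and satisfy the majority criterion and participation for single voters. For infinitely many $N$, the interval $[u,v]$ is not an exclusion zone of $w$ for $N$ voters located at $F^{-1}((2\ell-1)/2N)$, $1\le\ell\le N$.
\end{corollary}

\subsection{Systems that satisfy participation}

How much moderation is left if we insist on participation? Consider Woodall's \emph{descending solid coalitions} (DSC) method~\cite{woodall}. The \emph{support} of a set of candidates is the mass of ballots having it as a head. List all sets by decreasing support, breaking ties in a fixed way. Candidate $x$ \emph{outranks} $y$ if the first set containing exactly one of them contains $x$. This is a lexicographic order, and DSC elects its top candidate.

It is known, and easy to check, that DSC satisfies both of our axioms. Adding a ballot that prefers $x$ to $y$ does not raise the support of any set containing $y$ without $x$, which gives participation. If $x$ has a majority, then $\{x\}$ has more support than any set omitting $x$. By Theorem~\ref{thm:main}, DSC has no exclusion zone $[u,v]\subset(0,1)$ valid for all $k$. It nevertheless moderates in two weaker senses, as we prove in Appendix~\ref{app:proofs}.

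\begin{proposition}\label{prop:dsc}
(Weaker moderation with participation.) Let voters be uniform on $[0,1]$. If some candidate lies in $[u,1-u]$, then the DSC winner lies in $[u/2,1-u/2]$. If $k$ candidates are placed independently and uniformly, then the DSC winner's position converges in probability to $1/2$ as $k\to\infty$.
\end{proposition}

The best-known systems that satisfy participation without the majority criterion are positional scoring rules such as the Borda count, whose moderating effect was left open in~\cite{tuk24}. They do not escape the conclusion of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:scoring}
(No combinatorial moderation for scoring rules.) Let the voter distribution have positive density on $(0,1)$, and allow shared positions. A scoring rule with scores $s_1\ge s_2\ge\dots\ge s_k=0$ and $s_2>0$ has no exclusion zone $[u,v]\subset(0,1)$.
\end{proposition}

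\begin{proof}
By reflection, assume $F((u+v)/2)\ge1/2$. Place one candidate at $v$ and the rest at $b<u$, and let $q=F((b+v)/2)$. The first candidate at $b$ in the tie-breaking order leads the candidate at $v$ by $(2q-1)s_1+(1-q)s_2$ points per voter. This is positive when $b$ is close to $u$.
\end{proof}

\section{Discussion}

IRV has an exclusion zone and fails participation, while plurality satisfies participation and has no exclusion zone. We have shown that every deterministic system that elects majority favorites must make the same choice, provided candidates are numerous and may share positions. This bears on how the no-show paradox is used in debates about electoral reform. Someone who wants the guarantee that IRV offers to moderates cannot count the existence of the paradox against IRV in particular. Someone who insists on participation can still have probabilistic moderation. We close with three questions that our proofs leave open.

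First, we do not know whether Theorem~\ref{thm:main} holds without the majority criterion, or when the zone is only required for candidates at distinct positions. Theorem~\ref{thm:squeeze} shows that shared positions are not needed for a conflict with the median voter theorem. For a fixed distribution with positive density, however, nearby candidates are ranked in opposite orders by the voters on either side of them, and Lemma~\ref{lem:zone} no longer applies.

Second, our bounds are unlikely to be the last word. Four candidates rule out the uniform zones $[u,1-u]$ with $u>1/4$, and it would be interesting to know how many are needed to rule out $[1/6,5/6]$. One could also ask how close to $[u,1-u]$ the interval $[u/2,1-u/2]$ of Proposition~\ref{prop:dsc} can be pushed by other systems satisfying both axioms.

Finally, we have treated participation as an all-or-nothing requirement. No-show paradoxes of IRV have been studied within one-dimensional electorates themselves~\cite{mohsin}, whereas the paradox we guarantee may occur on a profile far from any such electorate. Finding the smallest frequency of paradoxes compatible with a given zone, for voters who are only approximately one-dimensional, would show how much this tradeoff matters in practice.

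\begin{thebibliography}{99}

\bibitem{birmpas}
G.~Birmpas, G.~Chionas, E.~Drousiotis, S.~Habibi, M.~Mavronicolas, and P.~Spirakis.
A tractability boundary for exclusion zones in instant-runoff voting: Planar versus one-apex graphs.
arXiv:2603.10290, 2026.

\bibitem{black}
D.~Black.
On the rationale of group decision-making.
\emph{Journal of Political Economy}, 56(1):23--34, 1948.

\bibitem{bdp}
F.~Brandt, C.~Dong, and D.~Peters.
Condorcet-consistent choice among three candidates.
arXiv:2411.19857, 2024.

\bibitem{bgp}
F.~Brandt, C.~Geist, and D.~Peters.
Optimal bounds for the no-show paradox via SAT solving.
\emph{Mathematical Social Sciences}, 90:18--27, 2017.

\bibitem{fb}
P.~C. Fishburn and S.~J. Brams.
Paradoxes of preferential voting.
\emph{Mathematics Magazine}, 56(4):207--214, 1983.

\bibitem{holzman}
R.~Holzman.
To vote or not to vote: What is the quota?
\emph{Discrete Applied Mathematics}, 22(2):133--141, 1988.

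\bibitem{lm}
D.~Lepelley and V.~Merlin.
Scoring run-off paradoxes for variable electorates.
\emph{Economic Theory}, 17(1):53--80, 2001.

\bibitem{mohsin}
F.~Mohsin.
The no-show paradox in single transferable vote under one-dimensional preferences.
arXiv:2606.12785, 2026.

\bibitem{moulin}
H.~Moulin.
Condorcet's principle implies the no show paradox.
\emph{Journal of Economic Theory}, 45(1):53--64, 1988.

\bibitem{tuk24}
K.~Tomlinson, J.~Ugander, and J.~Kleinberg.
The moderating effect of instant runoff voting.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2024. Extended version: arXiv:2303.09734.

\bibitem{tuk25}
K.~Tomlinson, J.~Ugander, and J.~Kleinberg.
Exclusion zones of instant runoff voting.
arXiv:2502.16719, 2025.

\bibitem{woodall}
D.~R. Woodall.
Monotonicity of single-seat preferential election rules.
\emph{Discrete Applied Mathematics}, 77(1):81--98, 1997.

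\end{thebibliography}

\appendix

\section{Additional proofs}\label{app:proofs}

We begin with Lemma~\ref{lem:upper}, which is used in the proof of Lemma~\ref{lem:scale}.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Suppose the claim fails. By (F2) and (F3), $w(G+s\tau_{i+1}+t\tau_{i-2})=i+1$. Choose $s<s_1<s_2$ and $t_1$ with $s_2+d<t_1<t$. Let $\rho$ be $\tau_i$ with $j$ moved to last place, and let $\kappa$ be any ballot that begins with $i-1,j,i$ and ends with $i-2$. Since $s>p>d$, we can define the blocs
\[
A_1=(s_1-d)\rho,\qquad A_2=(s_2-p)\pi.
\]

\emph{Step 1: $w(G+A_1+t\tau_{i-2})=i$.}
Candidate $i$ has a majority in $G+A_1$, since $s_1>p$. Consider $G+s\tau_{i+1}+A_1$. Its winner lies in $\{i,i+1\}$, because $s\tau_{i+1}$ wins alone over $G$ and this set is a head of $\rho$. Its winner also lies in $\{j,i\}$, because $i$ has a majority before $p\pi$ is added. So $A_1$ beats $s\tau_{i+1}$ over $G$. Relay from $s\tau_{i+1}$ to $A_1$ over $G$, with $t\tau_{i-2}$ added. Here $Z=\{i,i+1\}$ and $U=\{i-2,i-1,i\}$.

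\emph{Step 2: $w(G+A_1+t_1\kappa)=i-1$.}
Since $w(G+A_1)=i$, this winner lies in $\{i-1,j,i\}$. It is not $j$, since $i-1$ has a majority in $G+t_1\kappa$ and $A_1$ ranks $j$ last. Suppose it is $i$. Candidate $j$ has a majority in both $G+A_1+A_2$ and $G+A_2$, as $s_2>s_1>d$. We can therefore relay from $A_1$ to $A_2$ over $G$, with $t_1\kappa$ added, using $Z=\{j,i\}$ and $U=\{i-1,j\}$. This gives $w(G+A_2+t_1\kappa)=j$. But $|G+A_2|=s_2+d<t_1$, so $i-1$ has a majority in that profile, a contradiction.

\emph{Step 3: a contradiction.}
Relay from $t_1\kappa$ to the larger bloc $t\tau_{i-2}$ over $0$, with $G+A_1$ added. We have $Z=\{i-2,i-1\}$. The ballot $\rho$ ends with $i-1,j$, and both ballots of $G$ end with $i-1$, so we can take $U$ to be all candidates except $i-1$. This gives $w(G+A_1+t\tau_{i-2})=i-2$, contradicting Step 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
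By \eqref{eq:constants}, all masses $s,t$ covered by the statement exceed both $|G|$ and $p_1+g_0$. We also have $2\epsilon<1/2-p_0-d_0=g_0$, and in particular $\epsilon<1/4$. We use induction on $n$. The case $n=0$ is Lemma~\ref{lem:lower} with $\lambda=1$.

Assume the claim for $n$, with $y$ and $x$ as in the statement. The candidates for $n+1$ are $y'=y-3\ge1$ and $x'=x+3\le k$. Let $t'\in T_{n+1}$ and $t'-\epsilon<s'<t'$, and put $Y'=s'\tau_{y'}$ and $X'=t'\tau_{x'}$. By (F2) and (F3), it suffices to derive a contradiction from
\begin{equation}\label{eq:suppose}
X'\text{ beats }Y'\text{ over }G.
\end{equation}

\emph{The temporary wing.}
Choose, in order, $\lambda$ slightly above $2t'$; masses $p'>d'$ slightly above $\lambda p_0$ and $\lambda d_0$, which is possible since $d_0\le p_0$; $t$ slightly above $p'+\lambda g_0$; and $s$ slightly below $s'-d'$. As these gaps tend to zero,
\[
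t\to 2t'(p_0+g_0)=\frac{t'}{1+\theta}\in T_n,\qquad
t-s\to t'-s'\in(0,\epsilon),\qquad
s-p'\to 2t'g_0-(t'-s').
\]
The last limit is positive, since $t'>1/4$ and $\epsilon<g_0/2$. So for small enough gaps,
\[
t\in T_n,\qquad t-\epsilon<s<t,\qquad s>p',\qquad p'+d'<s+d'<s'<t'<\lambda/2.
\]
Let $G'$ be the wing on $\arc{y-1}{x+1}$ with masses $p'$ and $d'$, and put $Y=s\tau_y$ and $X=t\tau_x$. By (F2), each of $X',X,Y,Y'$ wins alone over $G$ and over $G'$. Lemma~\ref{lem:lower}, the induction hypothesis, and Lemma~\ref{lem:upper} give, respectively,
\begin{equation}\label{eq:duels}
X\text{ beats }X'\text{ over }G',\qquad
Y\text{ beats }X\text{ over }G,\qquad
Y'\text{ beats }Y\text{ over }G'.
\end{equation}
Together with \eqref{eq:suppose}, these four contests form a cycle. We next show that they have the same outcomes over $H=G+G'$. Note that $y'<y-1<y<j<x<x+1<x'$.

\emph{The contest between $Y'$ and $Y$.}
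Since $Y$ wins alone over each wing, (F1) applied to the other wing gives
\[
w(H+Y)\in\big(\arc{1}{y}\cup\{j\}\big)\cap\{y-1,y,x+1\}=\{y-1,y\}.
\]
Hence $w(H+Y+Y')\in\arc{y'}{y}$. By \eqref{eq:duels} and (F1), this winner also lies in $\arc{1}{y'}\cup\{j\}$. Therefore
\begin{equation}\label{eq:last}
w(H+Y+Y')=y'.
\end{equation}
Removing $Y$ gives $w(H+Y')\in\arc{y'}{y-1}$. Since $Y'$ wins alone over $G'$, this winner also lies in $\arc{1}{y'}\cup\{j\}$. So $Y'$ wins alone over $H$.

\emph{The other three contests.}
Starting from this fact, we perform the following relays in order, using \eqref{eq:suppose}, \eqref{eq:duels}, and (F1).
\[
\begin{array}{cccccc}
\text{from} & \text{to} & \text{over} & \text{added} & Z & U\\ \hline
Y' & X' & G & G' & \arc{x'}{y'} & \arc{y-1}{x'}\\
X' & X & G' & G & \arc{x}{x'} & \arc{1}{x}\\
X & Y & G & G' & \arc{y}{x} & \{y-1,y,x+1\}
\end{array}
\]
They show that over $H$, each of $X',X,Y$ wins alone, $X'$ beats $Y'$, $X$ beats $X'$, and $Y$ beats $X$.

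\emph{Closing the cycle.}
We now know that $w(H+Y'+X')=x'$. Relay from $X'$ to $X$ over $H$ with $Y'$ added, where $Z=\arc{x}{x'}$ and $U=\arc{y'}{x}$. Then relay from $X$ to $Y$ over $H$ with $Y'$ added, where $Z=\arc{y}{x}$ and $U=\arc{y'}{y}$. We obtain $w(H+Y'+Y)=y$, contradicting \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Suppose $[u,v]$ is an exclusion zone for all large $N$. Fix a nonprincipal ultrafilter on the positive integers. For a nonzero real profile $P$, let $w^*(P)$ be the limit of $w(\lfloor MP\rfloor)$ as $M\to\infty$ along the ultrafilter, where each mass is rounded down. The profiles $\lfloor M(P+s\alpha)\rfloor$ and $\lfloor MP\rfloor$ differ only by additional copies of $\alpha$, so $w^*$ satisfies participation. A strict majority survives rounding for large $M$, so $w^*$ satisfies the majority criterion.

The first paragraph of the proof of Lemma~\ref{lem:zone} applies to $w$ for large $N$, so $g_0+p_0+d_0=1/2$. Given masses as in that lemma, use the same placement with $N=\lfloor M\lambda\rfloor$ voters. Only the four ballots $\beta,\tau_j,\pi,\tau_i$ occur, and their counts are within $O(1)$ of $M$ times their masses in the continuum. The required inequalities are strict, so for large $M$ the same additions and removals give $w(\lfloor M(Q+t\beta)\rfloor)\notin B$. Thus $w^*$ satisfies Lemma~\ref{lem:zone}(a), and hence (b). The proofs of Theorems~\ref{thm:narrow} and~\ref{thm:main} use nothing else about the zone, so they give a contradiction.
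\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dsc}]
Normalize the voters to mass $1$, and by symmetry let the winner be at $x\le1/2$. Suppose there is a candidate at $z>x$. The set of candidates strictly to the right of $x$ is a head for all voters to the right of $(x+1)/2$. Since the winner outranks the candidate at $z$, some set $S$ that contains the winner and omits that candidate has support at least $(1-x)/2$.

For the first claim, we may assume $x<u$ and take $z\in[u,1-u]$. The supporters of $S$ lie to the left of $(x+z)/2$. So $1-x\le x+z\le x+1-u$, which gives $x\ge u/2$.

For the second claim, fix $\delta\in(0,1/2)$. With probability tending to $1$, the positions are distinct and every open subinterval of length $\delta$ contains a candidate. Let $z\le x+\delta$ be the next position after $x$. Since $S$ has positive support, it is a run of consecutive candidates, from some position $x_1$ up to $x$. Its supporters lie to the left of $(x_1+z)/2$. If $x_1$ is the leftmost position, the support is thus at most $x/2+\delta$. Otherwise, let $x_0\ge x_1-\delta$ be the preceding position. The supporters then also lie to the right of $(x_0+x)/2$, so the support is at most $\delta$. In both cases $(1-x)/2\le x/2+\delta$, and so $x\ge1/2-\delta$.
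\end{proof}

\end{document}
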